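# Minimax Rates for Covariate-Adjusted Differential Analysis of Dense Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse difference between two high-dimensional networks can be learned even when both networks are dense. We ask whether this remains possible after adjustment for confounders. We consider $n$ subjects with fixed covariates and $p$ mean-zero Gaussian nodes. The two precision matrices are affine in $q$ covariates and have eigenvalues in $[1,\kappa]$. The probability of group membership is an unknown function of the covariates, bounded away from zero and one. We construct simultaneous covariate-adjusted tests that require sparsity only of the difference.

We then determine the minimax separation rate, up to logarithmic or $n^{o(1)}$ factors, in the worst case over regular designs. This result is for $q\le n^{1/4}$ binary covariates, boundedly many differential coefficients, and $n^4\le p\le n^{O(1)}$. The rate is $n^{-1/2+o(1)}$ while $q/\log n$ is below an explicit threshold. Above the threshold it has an explicit exponent that depends on $\kappa$, and it is slower than every power of $n$ when $q/\log n\to\infty$. For $\kappa\ge17$ the threshold is $q=\log_2 n$, so the correctly specified linear model accommodates no more confounders at this rate than complete stratification does.

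## 1 Introduction

Comparing molecular networks between disease conditions is a common way to search for disease mechanisms. Two features of such studies complicate the comparison. First, the networks contain hubs and need not be sparse, even when few connections change. Second, the data are observational, so covariates may affect both the network and the disease condition.

These difficulties have been addressed separately. Zhao, Cai and Li [1] estimate a sparse difference of precision matrices without estimating either matrix. Inference for such direct estimators is developed in [2, 3], without covariate adjustment. Hudson and Shojaie [4] show that omitting covariates can produce spurious differential connections, and they propose an adjusted test in which every edge is linear in a basis expansion of the covariates. In high dimensions their test requires each network to be sparse, as do related graphical regression methods [5].

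In this paper, we address both difficulties in the Gaussian model of [4]. The model is parametric and the number of covariates is far below the sample size, so one might expect adjustment to cost little. We show that this is true for a fixed number of covariates and fails once their number exceeds a multiple of $\log n$. Theorem 1 gives the minimax rate for binary covariates, a bounded number of differences and $n^4\le p\le n^{O(1)}$. Theorem 2 gives the procedure that attains it, and also applies to general bounded covariates and growing sparsity. The obstruction, established in Theorem 3, is that long paths through a dense network multiply linear covariate effects into high-order interactions.

Our results are related to the curse of dimensionality under an unrestricted propensity score [6], and in particular to the rates of Zeng et al. [7] for many discrete strata. The outcome model is unrestricted in those papers, whereas ours is linear in its natural parameter. Our estimator combines the moment equation of [1] with balancing weights [8] and the Chebyshev expansion of a matrix inverse [9]. Our lower bound borrows the encoding of a matrix product in an inverse [10], the states used in oracle interrogation [11], and Kikuchi matrices [12]. The main new ingredients are an imbalance inequality (Lemma 1) and a family of networks showing that it gives the right exponent (Lemma 2). We know of no earlier upper or lower bounds for this problem without sparsity of the individual networks.

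Section 2 introduces the model and the main result. Section 3 describes the procedure, and Section 4 presents the lower bound. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Overview of the Framework and Results

### 2.1 Direct Differential Analysis without Covariate Adjustment

Let $\Omega^g$ and $\Sigma^g$ be the precision and covariance matrices in group $g\in\{\mathrm I,\mathrm{II}\}$. Direct estimation rests on the identity
$$
\Sigma^{\mathrm I}(\Omega^{\mathrm I}-\Omega^{\mathrm{II}})\Sigma^{\mathrm{II}}=\Sigma^{\mathrm{II}}-\Sigma^{\mathrm I}.\tag{1}
$$
This is a linear equation for the difference, and its coefficients are easy to estimate entrywise however dense the networks are. With covariates, (1) holds at each covariate value. However, the covariances are then nonlinear functions of the covariates, and the two groups are observed at different values.

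### 2.2 The Covariate-Adjusted Model

The covariates $w_1,\dots,w_n$ are fixed points of a known set $\mathcal W\subseteq[-1,1]^q$. We write $\phi(w)=(1,w^\top)^\top$. Any other bounded basis expansion is covered by treating its elements as the covariates. The group labels $G_i$ are independent with $P(G_i=\mathrm I)=\pi(w_i)$. Given the labels, the node vectors are independent, with
$$
X_i\sim N_p\big(0,\Omega^{G_i}(w_i)^{-1}\big),\qquad \Omega^g_{j,k}(w)=\langle\phi(w),\alpha^g_{j,k}\rangle .
$$
Let $\delta_{j,k}=\alpha^{\mathrm I}_{j,k}-\alpha^{\mathrm{II}}_{j,k}$, and let $\delta$ stack these vectors over all ordered pairs. As in [4], we test
$$
G^0_{j,k}:\ \delta_{j,k}=0 .
$$
The parameter space is defined by three conditions.

- **(A1)** The function $\pi$ is unknown and takes values in $[\pi_0,1-\pi_0]$.
- **(A2)** $I\preceq\Omega^g(w)\preceq\kappa I$ for both groups and all $w\in\mathcal W$.
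- **(A3)** The vector $\delta$ has at most $s$ nonzero entries, where $s\ge2$.

Let $V_l$ be the space of functions on $\mathcal W$ given by polynomials of degree at most $l$, and let $N_l=\dim V_l$. For binary covariates, $\mathcal W=\{-1,1\}^q$ and $N_l=\sum_{t\le l}\binom qt$. Define
$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad L=\log(np),\qquad m=\max\{l\le L^2: N_l\le n/L^8\}.
$$
We use two conditions on the design. The first makes $\delta$ identifiable. The second applies only to binary covariates.

- **(D1)** $n^{-1}\sum_{i\in J}\phi(w_i)\phi(w_i)^\top\succeq c_0I$ whenever $|J|\ge0.99n$.
- **(D2)** $n^{-1}\sum_i f(w_i)^2\le C_0\,2^{-q}\sum_{w\in\mathcal W}f(w)^2$ for all $f\in V_m$.

Throughout, $\kappa>1$, $\pi_0\in(0,1/5]$, $c_0\in(0,0.01]$ and $C_0\ge4$ are fixed and known, and the bound $s$ is known. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa,\pi_0,c_0,C_0$. For matrices, $\|\cdot\|$ is the operator norm.

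### 2.3 The Minimax Separation Rate

For a given design, consider the infimum of those $\epsilon$ for which some test of $G^0_{1,2}$ against $\|\delta_{1,2}\|_2\ge\epsilon$ has worst-case type-I and type-II errors summing to at most $1/2$. Let $\epsilon_n^*$ be the supremum of this quantity over designs satisfying (D1) and (D2).

Write $H(x)=-x\log x-(1-x)\log(1-x)$. For $0<\vartheta<1/2$, define
$$
E(x,y)=xH\Big(\frac yx\Big)+(1-x)H\Big(\frac y{1-x}\Big),\qquad
\Psi(\vartheta)=\max_{\vartheta/2\le y\le x\le\vartheta}\{E(x,y)-4x\log(1/\rho)\}.
$$

**Theorem 1.** *Let $\mathcal W=\{-1,1\}^q$ with $1\le q\le n^{1/4}$, let $s$ be fixed, and let $n^4\le p\le n^{O(1)}$.*

*(i) If $q/\log n\to a<1/\log2$, then $\epsilon_n^*=n^{-1/2}(\log n)^{O(1)}$.*

*(ii) If $q/\log n\to a\in(1/\log2,\infty)$ and $\vartheta\in(0,1/2)$ solves $aH(\vartheta)=1$, then*
$$
\epsilon_n^*=n^{-\frac12+\frac a2\max\{\Psi(\vartheta),\,0\}+o(1)}.
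$$

*(iii) If $q/\log n\to\infty$ and $\ell_n=\max\{l:N_l\le n\}$, then*
$$
\epsilon_n^*=\rho^{2\ell_n}(\log n)^{O(1)}=n^{-o(1)}.
$$

*Parts (i) and (iii) also hold if (D2) is omitted from the definition of $\epsilon^*_n$.*

Here $O(1)$ exponents are bounded in absolute value. In part (iii), $\ell_n\sim\log n/\log(q/\log n)$ when $q=n^{o(1)}$. When $q$ is a power of $n$, $\ell_n$ is bounded and only logarithmic rates are possible.

**Corollary 1.** *In the setting of Theorem 1, there is $a^*(\kappa)\in[1/\log2,\infty)$ with the following properties. Suppose $q/\log n\to a\ne1/\log2$, with $a$ finite.*

*(i) If $a<a^*$, then $\epsilon_n^*=n^{-1/2+o(1)}$. If $a>a^*$, then $\epsilon_n^*\ge n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$.*

*(ii) If $\kappa\ge17$, then $a^*=1/\log2$.*

*(iii) The same threshold holds for i.i.d. covariates, in the worst case over distributions under which (D1) and (D2) hold with probability tending to one.*

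Thus, for $\kappa\ge17$, a nearly parametric rate requires $2^q\le n^{1+o(1)}$, even though each edge has only $q+1$ coefficients.

## 3 Covariate-Adjusted Differential Network Analysis Using Spectral Balancing

### 3.1 The Imbalance of a Covariance Function

For $\gamma\in\mathbb R^n$, write $\gamma(f)=\sum_i\gamma_if(w_i)$. We seek conditions on $\gamma$ that make $\gamma(\Sigma)$ small for every network satisfying (A2).

Put $\bar\kappa=(\kappa+1)/2$ and $b=(\kappa-1)/4$. Then $\Omega(w)=\bar\kappa I-2bA(w)$, where $A$ is symmetric and affine in $w$, and $\|A(w)\|\le1$. The generating function of the Chebyshev polynomials $T_t$ gives
$$
\Sigma(w)=\kappa^{-1/2}\Big\{I+2\sum_{t\ge1}\rho^tT_t(A(w))\Big\}.\tag{2}
$$
Balancing $V_m$ removes the terms with $t\le m$, which gives a bias bound of order $\rho^m$. The next lemma controls terms of up to twice that degree.

Let $\mu$ be a probability measure with finite support in $\mathcal W$ that charges every $w_i$. Let $\Phi_l$ be a vector listing an orthonormal basis of $V_l\ominus V_{l-2}$ in $L_2(\mu)$, where $V_{-1}=\{0\}$. Define
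$$
\Gamma_l(\gamma)=\|\gamma(\Phi_l\Phi_l^\top)\|.
$$

**Lemma 1.** *For every $A$ as above, of any dimension, and every $t\ge1$,*
$$
\|\gamma(T_t(A))\|\le10\,t^3\max_{1\le l\le(t+1)/2}\Gamma_l(\gamma).
$$

Only products of basis functions of equal or adjacent degree appear on the right. This feature is what yields the exact exponent in Theorem 1(ii).

### 3.2 Estimation and Testing

**Step 1: trimming and splitting.** For $J\subseteq\{1,\dots,n\}$, let $u_i=1$ on $J$ and $u_i=n^{-4}$ elsewhere. Put $\|f\|_u^2=\sum_iu_if(w_i)^2$. Starting from all subjects, remove violating subjects from $J$ one at a time until
$$
f(w_i)^2\le\theta_l\|f\|_u^2\quad\text{for all }i\in J,\ 1\le l\le m,\ f\in V_l,\qquad\text{where }\theta_l=L^4N_l/n.\tag{3}
$$
Assign the members of $J$ independently and uniformly to folds $J_1,J_2,J_3$. Let $J_r^g$ be the part of $J_r$ in group $g$. Multiplying (1) by $\phi(w_i)$ and summing over $J_1$ gives $\mathcal S\delta=y$, where
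$$
\mathcal S=\frac1n\sum_{i\in J_1}(\phi\phi^\top\otimes\Sigma^{\mathrm{II}}\otimes\Sigma^{\mathrm I})(w_i),\qquad
y=\frac1n\sum_{i\in J_1}\{\phi\otimes\operatorname{vec}(\Sigma^{\mathrm{II}}-\Sigma^{\mathrm I})\}(w_i).
$$

**Step 2: pilot estimates.** For $J'\subseteq J$ and $z\in\mathbb R^{J'}$, let $R_{J'}z$ be the values on $J_1$ of the minimizer over $f\in V_m$ of
$$
\sum_{i\in J'}\{z_i-f(w_i)\}^2+n^{-4}\sum_{i\notin J}f(w_i)^2 .
$$
For an entry $F=\Sigma^g_{j,k}$, let $Y_i$ be the product of $X_{i,j}$ and $X_{i,k}$ after each is clipped to $[-L,L]$. Let $\hat F$ be $R_{J_2^g}Y$ clipped coordinatewise to $[-2,2]$.

**Step 3: balancing.** We use one of two choices of $\mu$ and of numbers $d_l$.

- *General version.* Take $\mu$ to give $w_i$ mass proportional to $u_i$, and take $d_l=N_l$.
- *Binary version.* Take $\mu$ uniform on $\{-1,1\}^q$. Then $\Phi_l$ lists the monomials $\chi_S(w)=\prod_{c\in S}w^{(c)}$ with $|S|\in\{l-1,l\}$. Join two such sets when $|S\triangle S'|>m$, and let $d_l$ be the maximum degree of this graph (zero if it has no vertices).

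Given $g$ and $h\in[-2,2]^n$ supported on $J_1$, choose $\omega$ supported on $J_1^g\cup J_3^g$ to minimize $\|\gamma\|_2$, where $\gamma=\omega-h/n$, subject to
$$
|\gamma(f)|\le n^{-2}\|f\|_2\quad(f\in V_m),\qquad
\Gamma_l(\gamma)\le L^3\sqrt{(1+d_l)/n}\quad(1\le l\le m).\tag{4}
$$
Here $\|f\|_2^2=\sum_{i\le n}f(w_i)^2$. This is a semidefinite program. For an entry $F$ of $\Sigma^g$, we estimate $n^{-1}\sum_ih_iF(w_i)$ by $\mathcal L(h,F)=\sum_i\omega_iY_i$.

**Step 4: solving the moment equation.** Step 3 with $h=\phi_c$ gives an estimate $\hat y$. An entry of $\mathcal S$ has the form $n^{-1}\sum_{J_1}h_iF(w_i)F'(w_i)$, where $h=\phi_c\phi_{c'}$ and $F,F'$ are entries of $\Sigma^{\mathrm I},\Sigma^{\mathrm{II}}$. We estimate it by
$$
\mathcal L(h\hat F',F)+\mathcal L(h\hat F,F')-\frac1n\sum_{i\in J_1}h_i\hat F_i\hat F'_i .\tag{5}
$$
Finally, $\hat\delta$ minimizes $\|v\|_1$ subject to $\|\hat{\mathcal S}v-\hat y\|_\infty\le C_1s\lambda$, where $C_1$ is a sufficiently large constant and
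$$
\lambda=L^{11}\Big\{n^{-1/2}+\rho^{2m}+\max_{m/2\le l\le m}\rho^{2l}\sqrt{d_l/n}\Big\}.\tag{6}
$$
If a step is infeasible or undefined, we set $\hat\delta=0$. The procedure solves polynomially many convex programs of polynomial size.

**Theorem 2.** *Assume (A1)–(A3), (D1) and $m\ge1$. For the binary version, also assume (D2). Then, with probability tending to one uniformly over the parameter space and these designs,*
$$
\|\hat\delta-\delta\|_2\le Cs^{3/2}\lambda .
$$
*Hence the tests that reject $G^0_{j,k}$ when $\|\hat\delta_{j,k}\|_2>Cs^{3/2}\lambda$ have family-wise error rate tending to zero. With probability tending to one, they detect every edge with $\|\delta_{j,k}\|_2>2Cs^{3/2}\lambda$.*

For a fixed number of bounded covariates and $\log p=n^{o(1)}$, we have $m=\lfloor L^2\rfloor$ for large $n$. The error is then $O(s^{3/2}L^{11}n^{-1/2})$.

## 4 Limits of Covariate Adjustment

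### 4.1 Linear Networks with High-Order Marginal Effects

In this section the covariates are binary. Fix $l\ge1$, and let $N=\binom ql$ and $\psi(w)=N^{-1/2}(\chi_S(w))_{|S|=l}$. The following lemma shows that a linear network can induce any suitably scaled quadratic form in $\psi(w)$ between two of its nodes.

**Lemma 2.** *There are numbers $\kappa_l\in[1,\kappa]$ and $\beta_l\ge c\rho^{2l}$ with the following property. For every symmetric $N\times N$ matrix $P$ with $\|P\|\le1$ and every $x\in[-b,b]$, there is an affine precision function $\Omega_{P,x}$ on $2+2N(2l+2)$ nodes that satisfies (A2). It depends on $x$ only through its $(1,2)$ and $(2,1)$ entries, which equal $x$. The marginal precision matrix of its first two nodes has diagonal entries $\kappa_l$ and off-diagonal entry*
$$
x+\beta_l\,\psi(w)^\top P\psi(w).
$$

### 4.2 The Lower Bound

We choose $P$ so that the quadratic form imitates a group effect on the observed subjects. A random rotation of the remaining nodes makes the network dense and conceals the construction.

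**Theorem 3.** *Let $\mathcal W=\{-1,1\}^q$, $q\le n^{1/4}$ and $p\le n^{O(1)}$. Take integers $n\le M\le n^2$ and $1\le r\le l\le q/2$. Put $N=\binom ql$ and $D=\binom lr\binom{q-l}r$, and suppose that*
$$
\binom q{2r}\ge M\log n,\qquad N\le n^3,\qquad p\ge n(n+N)^2\log^3n .
$$
*Let $\epsilon_0=c\rho^{2l}\min\{1,\sqrt{D/M}\}/\log^2n$. In each case below, the worst-case errors of every test of $G^0_{1,2}$ against $\|\delta_{1,2}\|_2\ge\epsilon$ sum to at least $1-o(1)$.*

*(a) $M=n$, $\epsilon=\epsilon_0$, and the design is a suitable fixed design satisfying (D1) and (D2).*

*(b) $\epsilon=\min\{\epsilon_0,\sqrt M/(n\log^2n)\}$, and the covariates are i.i.d. from a suitable distribution under which (D1) and (D2) hold with probability tending to one.*

The null networks in the proof are identical in the two groups. The alternative networks differ by a constant on the single edge being tested. The difficulty therefore does not come from searching for the differential edges.

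## 5 Discussion

We have shown that direct differential analysis of Gaussian networks can be adjusted for confounding without sparsity of either network. In the setting of Theorem 1, only about $\log n$ confounders can be accommodated at a nearly parametric rate. Going further requires additional information, such as sparsity of the networks or restrictions on group membership.

Several questions remain. The matching bounds concern binary covariates, bounded $s$ and $p\ge n^4$, and the rate may be faster for smaller $p$. For i.i.d. covariates we have located the threshold but not the exponent above it. We have assumed that the nodes have conditional mean zero. Finally, our tests are conservative, and we have not optimized their logarithmic factors or their dependence on $s$.

## Appendix

We use Gaussian concentration for Lipschitz functions and the following results.

**Matrix Chernoff inequality** [13]. Let $B$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\theta$, with $\mu_-I\preceq\mathbb EB\preceq\mu_+I$. Then
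$$
P\{\lambda_{\min}(B)\le\mu_-/2\}\le de^{-\mu_-/(8\theta)},\qquad P\{\|B\|\ge3\mu_+/2\}\le de^{-\mu_+/(10\theta)}.
$$

**Matrix Hoeffding inequality** [13]. Let $\xi$ have independent centered coordinates bounded by $x$ in absolute value. Let $R$ be a fixed matrix, and let $B_i$ be fixed symmetric $d\times d$ matrices. With probability at least $1-2de^{-t^2/8}$,
$$
\Big\|\sum_i(R^\top\xi)_iB_i\Big\|\le t\,x\,\|R\|\,\Big\|\sum_iB_i^2\Big\|^{1/2}.\tag{7}
$$
This follows from the usual case $R=I$, because $\sum_j(\sum_iR_{ji}B_i)^2\preceq\|R\|^2\sum_iB_i^2$.

**Restricted invertibility** [14, Theorem 2]. Let $K$ be a $d\times d$ matrix with $0\preceq K\preceq I$, and let $0<\eta<1$. Then $K$ has a principal submatrix of order at least $\lfloor\eta^2\operatorname{tr}K\rfloor$ whose smallest eigenvalue is at least $(1-\eta)^2\operatorname{tr}K/d$.

### A Upper Bound

#### A.1 Proof of Lemma 1

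The argument uses a commutator, in the spirit of the operator proof of the Christoffel–Darboux formula [15].

Work in $L_2(\mu;\mathbb R^p)$. Let $Q_l$ be the projection onto $(V_l\ominus V_{l-1})\otimes\mathbb R^p$. These projections sum to the identity because $\mu$ has finite support. Let $\mathbf A$ be multiplication by $A(w)$. Let $\mathbf M$ be multiplication by the density, with respect to $\mu$, of the signed measure $\gamma$. Write $\mathbf A_{kl}=Q_k\mathbf AQ_l$, and similarly for other operators.

The operators $\mathbf A$ and $\mathbf M$ commute. Since $\mathbf A$ is self-adjoint and raises degree by at most one, $\mathbf A_{kl}=0$ for $|k-l|>1$. Also, $\Gamma_l$ is the norm of the compression of $\mathbf M$ to the range of $Q_{l-1}+Q_l$.

Put $\mathbf Z=\sum_{k>l}\mathbf M_{kl}$ and $\mathbf C=[\mathbf Z,\mathbf A]$. Then
$$
\mathbf C_{kl}=\sum_{j<k}\mathbf M_{kj}\mathbf A_{jl}-\sum_{j>l}\mathbf A_{kj}\mathbf M_{jl}.
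$$
If $k<l$, both sums vanish. If $k\ge l+2$, the restrictions on $j$ exclude no nonzero terms, so $\mathbf C_{kl}=[\mathbf M,\mathbf A]_{kl}=0$. The remaining blocks are
$$
\mathbf C_{ll}=\mathbf M_{l,l-1}\mathbf A_{l-1,l}-\mathbf A_{l,l+1}\mathbf M_{l+1,l},\qquad
\mathbf C_{l+1,l}=\mathbf A_{l+1,l}\mathbf M_{ll}-\mathbf M_{l+1,l+1}\mathbf A_{l+1,l}.
$$
The second expression is obtained by subtracting $[\mathbf M,\mathbf A]_{l+1,l}=0$. Hence, for vector polynomials $f,f'$ of degrees at most $i,j$,
$$
|\langle f,\mathbf Cf'\rangle|\le4\|f\|\,\|f'\|\max_{1\le l\le\min(i,j)+1}\Gamma_l.\tag{8}
$$

Let $U_t$ be the Chebyshev polynomials of the second kind. Then $\|U_t(\mathbf A)\|\le t+1$ and $\mathbf R:=\sum_tz^tU_t(\mathbf A)=(1-2z\mathbf A+z^2)^{-1}$ for $|z|<1$. Comparing coefficients in $[\mathbf Z,\mathbf R]=2z\mathbf R\mathbf C\mathbf R$ gives
$$
[\mathbf Z,U_t(\mathbf A)]=2\sum_{i+j=t-1}U_i(\mathbf A)\,\mathbf C\,U_j(\mathbf A).
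$$

Regard unit vectors $v,v'\in\mathbb R^p$ as constant functions. We have $\mathbf Mv'=\gamma(1)v'+\mathbf Zv'$, and $v$ is orthogonal to the range of $\mathbf Z$. Therefore
$$
v^\top\gamma(U_t(A))v'=\langle v,U_t(\mathbf A)\mathbf Mv'\rangle
=\gamma(1)\langle v,U_t(\mathbf A)v'\rangle-2\sum_{i+j=t-1}\langle U_i(\mathbf A)v,\mathbf CU_j(\mathbf A)v'\rangle .
$$
By (8) and $|\gamma(1)|\le\Gamma_1$, the absolute value is at most $(t+1+8t^3)\max_{l\le(t+1)/2}\Gamma_l$. The lemma follows from $T_t=(U_t-U_{t-2})/2$, with $U_{-1}=0$. ∎

#### A.2 Proof of Theorem 2

We take $n$ sufficiently large. Note that (D1) implies $q+1\le n$.

*Trimming.* We use a volume argument of the kind used for outlier removal [16]. For each $l$, fix a basis of the restriction of $V_l$ to the design that is orthonormal for $\|\cdot\|_2$. The Gram matrix of $\|\cdot\|_u$ in this basis stays between $n^{-4}I$ and $I$, and its determinant never increases. A removal caused by level $l$ multiplies that determinant by at most $1-(1-n^{-4})\theta_l\le e^{-\theta_l/2}$. Level $l$ therefore causes at most $8N_l\log n/\theta_l\le8n/L^3$ removals. It follows that $|J^c|\le8n/L\le0.01n$.

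*Regression operators.* By (3), $\theta_m\le L^{-4}$ and the matrix Chernoff inequality, with probability tending to one,
$$
\sum_{i\in J'}f(w_i)^2+n^{-4}\sum_{i\notin J}f(w_i)^2\ge\frac{\pi_0}6\|f\|_u^2\qquad(f\in V_m)\tag{9}
$$
for $J'=J_1,J_2^g,J_3^g$ and both $g$. In applying the inequality, we split the deterministic second sum into small pieces. We work on this event.

By (9) for $J_1$ and (D1), $n^{-1}\sum_{J_1}\phi\phi^\top\succeq cI$. Hence $\mathcal S\succeq cI$.

The fit in Step 2 is an orthogonal projection for the weighted norm on the left of (9). Thus (9) and (3) give
$$
\|R_{J'}\|\le C,\qquad\max_i\|(R_{J'})_{i\cdot}\|_2\le CL^{-2},\qquad\|R_{J'}f_{J'}-f_{J_1}\|_2\le Cn^{-2}\|f\|_2\quad(f\in V_m).\tag{10}
$$
For the last bound, the difference between $f$ and its fit is the projection of the vector that equals $0$ on $J'$ and $f$ on $J^c$. That vector has weighted norm at most $n^{-2}\|f\|_2$.

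*Existence of weights.* Condition on the folds, on the labels in $J_2\cup J_3$, and on the node vectors in $J_2$. This fixes every $h$ used by the procedure, and the labels in $J_1$ remain independent. For $i\in J_1$, put
$$
\xi_i=\frac{h_i}n\Big\{\frac{1(G_i=g)}{P(G_i=g)}-1\Big\}.
$$
Let $\gamma$ equal $\xi$ on $J_1$, $-R_{J_3^g}^\top\xi$ on $J_3^g$, and zero elsewhere. Then $\omega=\gamma+h/n$, the augmented inverse probability weight vector, has the required support. By (10), $\|\gamma\|_2\le Cn^{-1/2}$, and for $f\in V_m$,
$$
|\gamma(f)|=|\xi^\top(f_{J_1}-R_{J_3^g}f_{J_3^g})|\le Cn^{-5/2}\|f\|_2 .
$$
This gives the first constraint in (4). By (7), for fixed symmetric matrices $B_i$ of order at most $n$, with probability at least $1-(np)^{-10}$,
$$
\Big\|\sum_i\gamma_iB_i\Big\|\le\frac{C\sqrt L}n\Big\|\sum_{i\in J}B_i^2\Big\|^{1/2}.\tag{11}
$$

In the general version, take $B_i=\Phi_l(w_i)\Phi_l(w_i)^\top$. By (3), $\|B_i\|\le n\theta_l$ on $J$, and also $\sum_JB_i\preceq nI$. Thus $\|\sum_JB_i^2\|\le nL^4N_l$, and (11) gives the second constraint.

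In the binary version, let $B_i$ retain only the entries of $\Phi_l(w_i)\Phi_l(w_i)^\top$ with $|S\triangle S'|>m$. Write $S\sim S'$ for these pairs. By (D2),
$$
\sum_i\|B_iv\|_2^2=\sum_S\sum_i\Big\{\sum_{S'\sim S}v_{S'}\chi_{S'}(w_i)\Big\}^2\le C_0n\sum_S\sum_{S'\sim S}v_{S'}^2\le C_0nd_l\|v\|_2^2 .
$$
Each omitted entry of $\gamma(\Phi_l\Phi_l^\top)$ is at most $n^{-3/2}$ in absolute value by the first constraint. The omitted part therefore has norm at most $n^{-1/2}$, and (11) again gives the second constraint.

By a union bound, with probability tending to one, all the programs are feasible and their solutions satisfy $\|\gamma\|_2+\|\omega\|_2\le Cn^{-1/2}$.

*Linear functionals.* Let $F$ be an entry of $\Sigma^g$, and let $\gamma$ be such a solution. Split (2) into the terms with $t\le m$, $m<t<2m$ and $t\ge2m$. By (4), Lemma 1 and $\|\gamma\|_1\le C$,
$$
|\gamma(F)|\le C\Big\{n^{-3/2}+m^4L^3\max_{1\le l\le m}\rho^{\max(2l,m)}\sqrt{(1+d_l)/n}+\rho^{2m}\Big\}\le C\lambda .
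$$
The last step uses $m\le L^2$ and the fact that $d_l\le d_{\lceil m/2\rceil}$ for $l<m/2$ in both versions.

Now condition on all labels and folds. For $G_i=g$, the variable $Y_i$ is a $2L$-Lipschitz function of a standard Gaussian vector, and $|\mathbb EY_i-F(w_i)|\le Ce^{-L^2/4}\le n^{-2}$. The weights depend on the node vectors only through $J_2$, where they vanish. Gaussian concentration therefore gives, with probability at least $1-(np)^{-10}$,
$$
\Big|\mathcal L(h,F)-\frac1n\sum_ih_iF(w_i)\Big|\le|\gamma(F)|+CL^{3/2}n^{-1/2}\le C\lambda.\tag{12}
$$

*Products.* By (12), the error of (5) is, up to $C\lambda$, the negative of
$$
\mathcal R=\frac1n\sum_{i\in J_1}h_i\{\hat F_i-F(w_i)\}\{\hat F'_i-F'(w_i)\}.
$$
Let $\tilde F=R_{J_2^g}Y$ be the pilot before clipping. By (2), $F$ is uniformly within $C\rho^m$ of an element of $V_m$. Hence (10) gives $\|\mathbb E\tilde F-F_{J_1}\|_2\le C\sqrt n(\rho^m+n^{-2})$.

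Clipping preserves this bound. Indeed, if $|\mathbb E\tilde F_i-F(w_i)|\ge1/2$, then $|\mathbb E\hat F_i-F(w_i)|\le3\le6|\mathbb E\tilde F_i-F(w_i)|$. Otherwise $|\mathbb E\tilde F_i|\le3/2$. Since $\tilde F_i$ is $C/L$-Lipschitz in the underlying Gaussian variables by (10), we then have $|\mathbb E\hat F_i-\mathbb E\tilde F_i|\le Ce^{-cL^2}\le n^{-2}$.

The two pilots use different groups and are conditionally independent. Therefore $|\mathbb E\mathcal R|\le C(\rho^{2m}+n^{-4})$. Both factors in $\mathcal R$ are bounded, so (10) shows that $\mathcal R$ is $CL/\sqrt n$-Lipschitz. Gaussian concentration and a union bound over the at most $n^2p^4$ entries of $\mathcal S$ now show that, with probability tending to one, every entry of $\hat{\mathcal S}-\mathcal S$ and of $\hat y-y$ is at most $C\lambda$ in absolute value.

*Conclusion.* By (D1) and (A2), $c_0\|\delta_{j,k}\|_2^2\le\kappa^2$, so $\|\delta\|_1\le Cs$. Thus $\delta$ is feasible in Step 4 when $C_1$ is large enough, and $\|\hat\delta\|_1\le\|\delta\|_1$. For $v=\hat\delta-\delta$, it follows that $\|v\|_1\le2\sqrt s\|v\|_2$ and $\|\mathcal Sv\|_\infty\le Cs\lambda$. Hence
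$$
c\|v\|_2^2\le v^\top\mathcal Sv\le Cs^{3/2}\lambda\|v\|_2 .\qquad∎
$$

### B Lower Bound

#### B.1 Proof of Lemma 2

For $t\le l$, let $\Lambda_t(w)$ be the $N\times N$ diagonal matrix whose entry at $S$ is the coordinate of $w$ indexed by the $t$-th element of $S$. Define
$$
O_t=O_{l+1+t}=\begin{pmatrix}\Lambda_t(w)&0\\0&I\end{pmatrix}\quad(1\le t\le l),\qquad
O_{l+1}=\begin{pmatrix}-P&(I-P^2)^{1/2}\\(I-P^2)^{1/2}&P\end{pmatrix}.
$$
These matrices are affine in $w$ and orthogonal on the cube. With $h=2l+2$ and the unit vector $v=(N^{-1/2}\mathbf 1,0)\in\mathbb R^{2N}$,
$$
v^\top O_{h-1}\cdots O_1v=-\psi(w)^\top P\psi(w).
$$

Arrange node 1, then $h$ layers of $2N$ nodes, then node 2, in a cycle. Let $\Theta$ be the block matrix that maps node 1 to layer 1 by $v$, layer $t$ to layer $t+1$ by $O_t$, layer $h$ to node 2 by $v^\top$, and node 2 to node 1 by $-x/b$. Each block row and block column contains at most one nonzero block, which is a contraction, so $\|\Theta\|\le1$. Hence
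$$
\Omega_{P,x}=\bar\kappa I-b(\Theta+\Theta^\top)
$$
satisfies (A2).

Let $\mathcal J$ be the $h\times h$ tridiagonal matrix with diagonal entries $\bar\kappa$ and off-diagonal entries $-b$. The block of $\Omega_{P,x}$ on the layers is $\mathcal U(\mathcal J\otimes I)\mathcal U^\top$, where $\mathcal U=\operatorname{diag}(I,O_1,O_2O_1,\dots)$. Its Schur complement therefore has diagonal entries $\kappa_l=\bar\kappa-b^2(\mathcal J^{-1})_{11}$, which lie in $[1,\kappa]$ by (A2). The off-diagonal entry is $x+\beta_l\psi^\top P\psi$, with $\beta_l=b^2(\mathcal J^{-1})_{h1}=b^{h+1}/\det\mathcal J$.

Since $\bar\kappa=b(\rho+\rho^{-1})$,
$$
\det\mathcal J=b^h\,\frac{\rho^{-h-1}-\rho^{h+1}}{\rho^{-1}-\rho}.
$$
Thus $\beta_l\ge b(1-\rho^2)\rho^{2l+2}$. ∎

#### B.2 Proof of Theorem 3

*An interpolation kernel.* Define the $N\times N$ matrix $B(w)$ by
$$
B(w)_{S,S'}=D^{-1}\chi_{S\triangle S'}(w)\,1(|S\triangle S'|=2r).
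$$
The underlying graph is $D$-regular. Hence $\|B(w)\|=1$, and $\mathbb EB(W)^2=I/D$ for uniform $W$. By permutation symmetry,
$$
\psi(w')^\top B(w)\psi(w')=K(w,w'):=\binom q{2r}^{-1}\sum_{|S|=2r}\chi_S(w)\chi_S(w').\tag{13}
$$

*The covariate values.* Draw $M'=\lceil1.02M\rceil$ independent uniform points, and let $K$ be their kernel matrix. With probability tending to one, the following hold.

1. $\|K-I\|_F^2\le M/\sqrt{\log n}$. This follows from Markov's inequality, since the expectation is at most $M'^2/\binom q{2r}$.
2. $\|\sum_iB(w_i)^2\|\le C(M/D+\log n)$, by the matrix Chernoff inequality.
3. The empirical Gram matrix of the monomials in $V_m$ is at most $\frac32I$, by the same inequality and $N_m\le n/L^8$.
4. For every unit vector $v$, at least $M'/6$ points satisfy $|v^\top\phi(w_i)|\ge1/2$.

For the last property, $\mathbb E(v^\top\phi)^2=1$ and $\mathbb E(v^\top\phi)^4\le3$, so the Paley–Zygmund inequality gives probability at least $3/16$. The empirical frequencies converge uniformly because these sets have VC dimension $O(q)$.

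Fix such a sample. Let $K'$ be obtained from $K$ by truncating its eigenvalues at one. Then $K'\preceq K$ and $\operatorname{tr}K'\ge M'-\sqrt{M'}\|K-I\|_F=(1-o(1))M'$. Restricted invertibility with $\eta^2=0.99$ gives $M$ of the points whose kernel matrix, again denoted by $K$, satisfies $K\succeq cI$. In particular, they are distinct.

Property 2 persists for these $M$ points. Property 3 holds with constant $2$, and property 4 holds with fraction $0.14$. When $M=n$, they therefore form a design satisfying (D1) and (D2), which we use for part (a). For part (b), we sample uniformly from them. The arguments for properties 3 and 4 then give (D1) and (D2) with probability tending to one.

For $z\in\mathbb R^M$, put $P(z)=\sum_i(K^{-1}z)_iB(w_i)$. By (13),
$$
\psi(w_i)^\top P(z)\psi(w_i)=z_i\qquad(1\le i\le M).\tag{14}
$$

*Two priors.* Code the groups as $\pm1$. Let $\zeta$ have mass function $\nu(z)=2^{-|z|}/3$ on the integers, and let $\sigma$ be an independent uniform sign. Put $Z=\zeta+\sigma$ for the null prior and $Z=\zeta-\sigma$ for the alternative prior. In both cases $Z$ has the same symmetric law.

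Draw independent copies $Z_1,\dots,Z_M$ and set $\pi(w_i)=P(\sigma=1\mid Z=Z_i)$. Set $\pi=1/2$ elsewhere. Under the null,
$$
\pi(w_i)=\frac{\nu(Z_i-1)}{\nu(Z_i-1)+\nu(Z_i+1)}\in[1/5,4/5].
$$
Under the alternative, the same formula holds with $-Z_i$ in place of $Z_i$.

With probability tending to one, $\max_i|Z_i|\le C\log n$. Conditioning on the absolute values and applying (7) gives, again with probability tending to one,
$$
\|P(Z_1,\dots,Z_M)\|\le C\log^2n\,\max\{1,\sqrt{M/D}\}.
$$
We condition both priors on these two events, which changes them by $o(1)$ in total variation. If the constant in $\epsilon_0$ is small enough, $P=(\epsilon/\beta_l)P(Z_1,\dots,Z_M)$ is a contraction.

Under the null, give both groups the network $\Omega_{P,0}$. Under the alternative, give group $G$ the network $\Omega_{P,2\epsilon G}$. Add independent nodes of variance $1/\kappa$ until there are $p$ nodes. Then apply one Haar orthogonal matrix $\mathsf O$ to nodes $3,\dots,p$ of all subjects. The rotation preserves the affine form, (A2) and $\delta$. Thus $\delta=0$ under the null. Under the alternative, $\delta$ has two nonzero entries and $\|\delta_{1,2}\|_2=4\epsilon$.

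*The rotated nodes are uninformative.* Let $p'=p-2$. For any fixed matrix $F$,
$$
\mathbb E\exp\langle F,\mathsf O\rangle\le\exp\{3\|F\|_F^2/(2p')\}.\tag{15}
$$
To see this, write a standard Gaussian $p'\times p'$ matrix in polar form as $\mathsf O\mathsf S$. The factors are independent, and $\mathbb E\mathsf S=\tau I$ for some $\tau>0$. Since $\mathbb E\operatorname{tr}\mathsf S^2=p'^2$ and $\mathbb E\operatorname{tr}\mathsf S^4\le3p'^3$, Hölder's inequality gives $\tau^2\ge p'/3$. Jensen's inequality conditional on $\mathsf O$ then gives (15).

Before rotation, the layer nodes have conditional covariance at least $I/\kappa$ given nodes 1 and 2. The data matrix of the rotated nodes can therefore be represented as $\Xi\mathsf O+\kappa^{-1/2}\mathsf W$, where $\mathsf W$ is standard Gaussian and independent of all other variables. Given the $Z_i$, the covariates and the labels, the rows of $\Xi$ are independent centered Gaussian vectors with covariance at most $I$. They are supported on $p_0=2N(2l+2)$ coordinates.

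Since $2^l\le N\le n^3$, we have $p_0\le CN\log n$. Consequently,
$$
\mathbb E\|\Xi^\top\Xi\|_F^2\le n^2p_0+3np_0^2=o(p).
$$
Condition on everything except $\mathsf O$ and $\mathsf W$. The chi-squared divergence of the law of the rotated nodes from that of $\kappa^{-1/2}\mathsf W$ is
$$
\mathbb E\exp\{\kappa\langle\Xi\mathsf O,\Xi\mathsf O'\rangle\}-1\le\exp\{3\kappa^2\|\Xi^\top\Xi\|_F^2/(2p')\}-1=o_P(1),
$$
where $\mathsf O'$ is an independent copy of $\mathsf O$. At a cost of $o(1)$ in total variation, we may thus replace nodes $3,\dots,p$ by independent noise under both priors.

*The first two nodes.* By Lemma 2 and (14), a subject at $w_i$ in group $G$ has marginal off-diagonal precision $\epsilon Z_i$ under the null and $\epsilon(Z_i+2G)$ under the alternative. Clip these values to $[-1/2,1/2]$, which has no effect on the conditioning event for large $n$. Then remove the conditioning, at a further cost of $o(1)$.

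Given the covariates, the data at different covariate values are now independent. At a value observed once, the label and the off-diagonal precision before clipping have the joint law of $(\sigma,\epsilon(\zeta+\sigma))$ under both priors. In part (a) every value is observed once, so the two mixtures coincide. This proves (a).

In part (b), the expected number of subjects who share their covariate value with another subject is at most $n^2/M$. At such a value, couple $Z_i$ under the null with $-Z_i$ under the alternative. The labels then have the same law, and each subject contributes at most $C\epsilon^2(1+|Z_i|)^2$ to the conditional Kullback–Leibler divergence. By convexity, the divergence between the two mixtures is at most $C\epsilon^2n^2/M=o(1)$. Pinsker's inequality proves (b). ∎

### C Minimax Rates

#### C.1 Proof of Theorem 1

Here $L\asymp\log n$ and $m\ge1$. Designs satisfying (D1) and (D2) exist by properties 3 and 4 in Appendix B.2. On any such design, compare $\Omega^{\mathrm I}=\Omega^{\mathrm{II}}=\bar\kappa I$ with the alternative that adds $\epsilon$ to edge $(1,2)$ in one group. The Kullback–Leibler divergence is at most $Cn\epsilon^2$, so $\epsilon_n^*\ge cn^{-1/2}$ in all cases.

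*Part (i).* For large $n$, $2^q\le n/L^8$, so $m=\lfloor L^2\rfloor$. The general version of Theorem 2 applies with $\lambda\le CL^{11}n^{-1/2}$.

*Part (ii).* Stirling's formula gives $m/q\to\vartheta$. In the graph defining $d_l$, a neighbor of $S$ is obtained by deleting $i$ elements and adding $i'$ elements, with $|i-i'|\le1$ and $i+i'>m$. Uniformly in these indices, the number of choices is
$$
\binom{|S|}i\binom{q-|S|}{i'}=\exp\{qE(l/q,i/q)+o(q)\}.
$$
By continuity of $E$, the maximum in (6) is at most $n^{-1/2+a\Psi(\vartheta)/2+o(1)}$.

The function $E(x,\cdot)$ is concave, with maximum $H(x)$ at $y=x(1-x)$. The point $(\vartheta,\vartheta(1-\vartheta))$ is feasible, so
$$
\Psi(\vartheta)\ge H(\vartheta)-4\vartheta\log(1/\rho).\tag{16}
$$
Hence $\rho^{2m}$ satisfies the same bound. The binary version of Theorem 2 gives the upper bound.

For the lower bound, take a maximizer $(x,y)$ in the definition of $\Psi$. By concavity, we may take $y=\max\{\vartheta/2,x(1-x)\}\le1/4$. For small $\eta>0$, put $l=\lceil(x+\eta)q\rceil$ and $r=\lceil(y+\eta)q\rceil$. Then $r\le l\le q/2$ and $2(y+\eta)\in(\vartheta,1-\vartheta)$. It follows that $\binom q{2r}\ge n^{1+\eta'}$ for some $\eta'>0$, and that $N\le n^{1+O(\eta)}$. Thus Theorem 3(a) applies when $p\ge n^4$.

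Since $E(x,y)\le H(\vartheta)=1/a$, letting $\eta\downarrow0$ gives $\epsilon_n^*\ge n^{-1/2+a\Psi(\vartheta)/2-o(1)}$.

*Part (iii).* Let $l$ be the smallest integer with $\binom ql\ge n\log n$. The inequality $\binom qt\ge(q/t)^t$ gives $l=o(\log n)$, and hence $l=o(q)$. Up to index $l$, the ratios of consecutive binomial coefficients, and of consecutive $N_t$, tend to infinity uniformly. Therefore
$$
m\le\ell_n<l\le m+O(\log\log n),
$$
and $\rho^{2t}\sqrt{N_t}$ increases for $t\le m$. The general version of Theorem 2 gives $\epsilon_n^*\le\rho^{2\ell_n}(\log n)^{O(1)}$.

Choose $r$ to maximize $D=\binom lr\binom{q-l}r$. Vandermonde's identity gives $D\ge\binom ql/(l+1)\ge n$. The ratio of consecutive terms, $(l-r)(q-l-r)/(r+1)^2$, exceeds one when $r<l/2$. Hence $l\le2r\le q/2$, so $\binom q{2r}\ge n\log n$. Finally, $N\le qn\log n\le n^{5/4}\log n$. Theorem 3(a) applies and gives $\epsilon_n^*\ge c\rho^{2l}/\log^2n$.

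The upper bounds in (i) and (iii) did not use (D2), which proves the last assertion. ∎

#### C.2 Proof of Corollary 1

The ratio $H(x)/x$ is decreasing and tends to infinity as $x\downarrow0$. By (16), $\Psi(\vartheta)>0$ for small $\vartheta$.

Suppose $\Psi(\vartheta)>0$, with maximizer $(x,y)$, and let $\vartheta'<\vartheta$. If $x\le\vartheta'$, the same point is feasible for $\vartheta'$. Otherwise $H(\vartheta')/\vartheta'\ge H(x)/x>4\log(1/\rho)$, and (16) applies. In both cases $\Psi(\vartheta')>0$. Since $\vartheta$ decreases with $a$, part (i) holds with
$$
a^*=\inf\{a>1/\log2:\Psi(\vartheta(a))>0\}.
$$

For part (ii), the point $(0.275,0.25)$ is feasible for every $\vartheta\in[0.275,1/2)$. We have $E(0.275,0.25)>0.550$, whereas $1.1\log(1/\rho)<0.545$ for $\kappa\ge17$. Hence $\Psi>0$ on this interval, and therefore on all of $(0,1/2)$.

For part (iii), the upper bound follows from Theorem 2 by conditioning on the covariates. If $a>a^*$, take $l$ and $r$ as in the proof of Theorem 1(ii), with $\eta$ small. Apply Theorem 3(b) with $M=\lceil n^{1+\eta''}\rceil$ for sufficiently small $\eta''\in(0,\eta')$. Both terms defining $\epsilon$ then exceed $n^{-1/2}$ by a positive power of $n$. ∎
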